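# How Wide Must a State-Augmented Graph Neural Network Be? A Sharp Threshold for Wireless Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state-augmented power control in planar Rayleigh-fading networks with $m$ users, fixed density, and path-loss exponent $\alpha>2$. The policy is a graph neural network (GNN) that aggregates linearly, with edge weights equal to the channel gains raised to a power $\beta>0$, or to their logarithms ($\beta=0$). We determine, up to logarithmic factors, the width needed for feasible and near-optimal decisions. A width independent of $m$ suffices if and only if $\alpha\beta>1$, and for $\alpha\beta<1$ the required width is $m^{1-\alpha\beta}$. A narrower GNN is asymptotically blind: showing it an independent draw of the fading, in place of the true one, leaves its mean rates unchanged. In particular, logarithmic edge weights require width nearly linear in $m$. The lower bounds hold for every such network, at any depth, and with unlimited precision and memory. The upper bounds use two layers and the standard dual update.

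## I. Introduction

Learning-based radio resource management (RRM) often relies on GNNs, because one set of parameters can be run on networks of any size [3]. To enforce long-term rate requirements, NaderiAlizadeh, Eisen and Ribeiro [1] combine GNNs with the state augmentation of [2]. Their policy receives the dual variables of the constraints as node features, and these variables are updated during execution. The guarantees in [1], and in the later work [4], assume that the policy closely approximates a Lagrangian maximizer.

Two properties of GNNs are invoked in [1]. Universality supports the approximation assumption, and a fixed number of parameters supports scalability. However, universality theorems such as [5] allow the architecture to grow with the graph. This leaves open whether both properties can hold at once. The architecture of [1] makes the question concrete, since it sums features over the complete interference graph with weights proportional to the *logarithms* of the gains. On that scale, a remote link fluctuates as much as a nearby one.

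In this paper, we ask how many such sums a policy must compute, and how the answer depends on the scale used for the edge weights. For weights $g^\beta$, with $\beta=0$ standing for $\log g$, the answer is governed by

$$
V_m=\begin{cases} m^{1-\alpha\beta}, & \alpha\beta<1,\\ \log m, & \alpha\beta=1,\\ 1, & \alpha\beta>1.\end{cases}\tag{1}
$$

This is the order of the total variance of the weights entering a typical node. Width $O(V_m)$ suffices for exact feasibility and an arbitrarily small loss per user. For $\alpha\beta<1$, width $V_m/\log^6m$ does not allow the policy to use the current fading at all. Bounded width also fails at $\alpha\beta=1$.

The closest wireless result is due to Peng, Guo and Yang [6], who show that vertex GNNs with linear processors confuse certain channel matrices. That fact does not determine the loss on random channels, and our results show that the loss can be either arbitrarily small or unavoidable. Transferability bounds such as [7] compare a GNN with itself at different sizes, whereas we compare it with the optimum. The depth–width bounds of [8] concern worst-case graph problems and messages of finitely many bits. The closest mathematical result is due to Amsel et al. [9], who determine how many matrix–vector products recover a prescribed sparse part of a matrix. Their lower bound uses a rotationally invariant Wishart matrix. Our matrix is dictated by the channel, has non-Gaussian entries of unequal variances, and must be shown to yield no useful information about its local entries.

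Section II formulates the problem. Sections III and IV state the lower and upper bounds. Section V applies them to common parameterizations, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

Consider $m$ transmitter–receiver pairs, called users. Let $g_{uv}=P_{\max}|h_{uv}|^2/N$ be the normalized gain from transmitter $u$ to receiver $v$, and let $\mathbf G=(g_{uv})$. For normalized powers $\mathbf p\in[0,1]^m$, the rate of user $v$ in nats is

$$
f_v(\mathbf G,\mathbf p)=\log\Big(1+\frac{p_vg_{vv}}{1+\sum_{u\ne v}p_ug_{uv}}\Big).
$$

**Assumption 1.** The users have positions $z_v\in[0,C_0\sqrt m]^2$, with $d_{uv}=\|z_u-z_v\|\ge1$ for $u\ne v$. At time $t$, we have $g_{uv,t}=\ell_{uv}E_{uv,t}$, where the $E_{uv,t}$ are independent unit exponential variables and

$$
C_0^{-1}\le\ell_{uv}(1+d_{uv})^\alpha\le C_0\quad\text{for all }u,v,\qquad\alpha>2.
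$$

This is a fixed-density model as in [1]. It allows dual-slope path loss and bounded shadowing. The RRM problem is

$$
P^\star=\sup\ \sum_v\mathbb E f_v(\mathbf G,\mathbf p(\mathbf G))\quad\text{s.t.}\quad\mathbb E f_v(\mathbf G,\mathbf p(\mathbf G))\ge f_{\min}\ \ \forall v,\tag{2}
$$

where $f_{\min}\ge0$ and the supremum is over all randomized policies.

**Assumption 2.** Some policy gives every user a mean rate of at least $f_{\min}+\xi$, where $\xi>0$.

The edge weights are $w_{uv}=g_{uv}^\beta$ if $\beta>0$ and $w_{uv}=\log g_{uv}$ if $\beta=0$, including for $u=v$. We call $\alpha,\beta,C_0,f_{\min},\xi$ the *model constants*. Both assumptions are in force throughout.

A state-augmented policy starts from $\boldsymbol\mu_0=\mathbf 0$ and uses $\boldsymbol\mu_k$ during the $k$th window of $T_0$ time steps, where

$$
\boldsymbol\mu_{k+1}=\Big[\boldsymbol\mu_k+\eta\Big(f_{\min}\mathbf 1-\frac1{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}\mathbf f(\mathbf G_t,\mathbf p_t)\Big)\Big]_+.\tag{3}
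$$

We call a sequence of decisions *feasible* if

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}f_v(\mathbf G_t,\mathbf p_t)\ge f_{\min}\quad\text{a.s. for every }v,\tag{4}
$$

and *$\epsilon$-optimal* if

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_v\mathbb E f_v(\mathbf G_t,\mathbf p_t)\ge P^\star-\epsilon m.\tag{5}
$$

**Definition 1.** A *linear-aggregation GNN* starts from node features $\mathbf y_v^0$ consisting of $\mu_v$, $z_v$, and a common random seed drawn afresh at each time step. It computes

$$
\mathbf y_v^l=\Psi_l\Big(\mathbf y_v^{l-1},\ \sum_uw_{uv}\,\Phi_l(\mathbf y_u^{l-1})\Big),\qquad l=1,\dots,L,
$$

and outputs $p_v=\mathbf y_v^L\in[0,1]$. The maps are measurable and shared by all nodes, and $\Phi_l$ takes values in $\mathbb R^{F_l}$. The *width* is $\sum_lF_l$.

## III. Narrow Policies Are Blind to the Fading

Our lower bounds hold for a larger class of policies, in which all processing may be centralized.

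**Definition 2.** A *$(q,b)$-policy* may use any information independent of the current fading. It first receives $b$ bits that may depend arbitrarily on that information and on $\mathbf G$. It then chooses vectors $\mathbf x^1,\dots,\mathbf x^q\in\mathbb R^m$ adaptively. After choosing $\mathbf x^t$, it observes $\sum_uw_{uv}x_u^t$ exactly for every $v$. Finally, it outputs $\mathbf p$. A *direct-aware* $(q,b)$-policy is also given all direct gains $g_{vv}$ at the start.

A GNN of width $q$ is a $(q,0)$-policy. The free information includes the dual variables, all past channels, and all large-scale gains. For $\alpha\beta\le1$, define

$$
q_m=\begin{cases}m^{1-\alpha\beta}/\log^6m,&\alpha\beta<1,\\ \sqrt{\log\log m},&\alpha\beta=1.\end{cases}
$$

**Theorem 1.** Let $\alpha\beta\le1$, $q\le q_m$ and $b=o(m)$. Let $\mathbf G'$ be obtained from $\mathbf G$ by drawing the fading again independently. Then, uniformly over networks and $(q,b)$-policies,

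$$
\frac1m\sum_v\Big|\mathbb E f_v\big(\mathbf G,\mathbf p(\mathbf G)\big)-\mathbb E f_v\big(\mathbf G,\mathbf p(\mathbf G')\big)\Big|\longrightarrow0.
$$

The same holds for direct-aware policies if only the cross gains are drawn again.

*Proof.* See Appendix A. ∎

This blindness has a cost on every network, and the dual dynamics cannot recover it.

**Theorem 2.** Under the hypotheses of Theorem 1, there is $\epsilon_0>0$, depending only on the model constants, such that the following hold for all large $m$, even for direct-aware policies.

1. For every $\boldsymbol\mu\in[0,1]^m$, every $(q,b)$-policy falls short of the maximum of the Lagrangian $\sum_v\mathbb E[f_v+\mu_v(f_v-f_{\min})]$ by at least $\epsilon_0m$.
2. If each decision is made by a $(q,b)$-policy and (4) holds, then

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_v\mathbb E f_v(\mathbf G_t,\mathbf p_t)\le P^\star-\epsilon_0m.
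$$

*Proof.* See Appendix B. ∎

Since $P^\star\le C_0m$, the loss is a constant fraction of the optimum.

**Remark 1.** Theorem 1 and the first part of Theorem 2 concern a single time step. They apply to training with dual variables sampled independently of the fading, whatever its time correlation. The second part of Theorem 2 uses independence over time. Under slow fading, the dual variables can carry information about the current channel, and we do not treat that case.

## IV. A Two-Layer Policy of Nearly Optimal Width

We next show that two layers attain the scale (1).

**Theorem 3.** For every $\beta\ge0$ and $\epsilon>0$, there are $C_\epsilon,\eta_0>0$, depending only on $\epsilon$ and the model constants, with the following property. For every $m\ge2$, there is a two-layer linear-aggregation GNN of width at most $C_\epsilon V_m$ whose decisions under (3) are feasible and $\epsilon$-optimal on every $m$-user network, for all $T_0\ge1$ and $0<\eta\le\eta_0$. If $\alpha\beta>1$, the same GNN works for all $m$.

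*Proof.* See Appendix C. ∎

The policy divides the plane into cells. The first layer estimates the weights within each cell, using random signs to cancel contributions from other cells. The second layer shares these estimates and the dual variables. Each user then solves its cell's weighted sum-rate problem.

The dual variables must be clipped before they are shared, since a large one could overwhelm the messages in distant cells. We show that a clipping level independent of $m$ preserves exact feasibility for every user.

## V. Application to GNN Parameterizations for Power Control

Theorems 2 and 3 give the following characterization.

**Corollary 1.** Fix a sufficiently small $\epsilon>0$. Let $q^\star$ be the least width of a linear-aggregation GNN that is feasible and $\epsilon$-optimal on a given $m$-user network for some $\eta$ and $T_0$. For all large $m$:

| Edge weights | $q^\star$ exceeds | $q^\star$ is at most |
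|---|---|---|
| $\log g$ | $m/\log^6m$ | $C_\epsilon m$ |
| $g^\beta$, $0<\alpha\beta<1$ | $m^{1-\alpha\beta}/\log^6m$ | $C_\epsilon m^{1-\alpha\beta}$ |
| $g^\beta$, $\alpha\beta=1$ | $\sqrt{\log\log m}$ | $C_\epsilon\log m$ |
| $g^\beta$, $\alpha\beta>1$ | – | $C_\epsilon$ |

The GNN of [1] uses two layers of the operator of [10], which applies a pointwise nonlinearity to

$$
\Theta_1\mathbf y_v+\sum_uw_{uv}(\Theta_2\mathbf y_v-\Theta_3\mathbf y_u).
$$

It aggregates the all-ones vector, the dual variables, and 64 hidden features. Its logarithmic weights are divided by a norm of the weight matrix. If that number is stored with $b=o(m)$ bits, the GNN is a $(66,b)$-policy. It is therefore asymptotically blind, even if it is retrained for each network.

Moreover, $|\partial f_v/\partial p_u|\le g_{uv}$. A policy within $\epsilon$ of a Lagrangian maximizer in every coordinate thus loses only $O(\epsilon m)$ for $\boldsymbol\mu\in[0,1]^m$. By Theorem 2, the approximation error of any fixed architecture of this type stays bounded away from zero as $m$ grows.

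Amplitude weights $|h_{uv}|$ correspond to $\beta=1/2$ and allow bounded width for every $\alpha>2$. This includes $\alpha\le4$, where the weights entering a node need not have a bounded sum. It is the sum of their squares that matters.

**Remark 2.** The lower bounds are asymptotic and give no numerical conclusion at the sizes $m\le200$ simulated in [1]. They do not cover learned nonlinear functions of individual edges, maximum aggregation, or aggregation in both edge directions. Theorem 3 is a representation result that uses positions and a common seed. It does not assert that gradient training finds the policy.

## VI. Concluding Remarks

We determined, up to logarithmic factors, the width at which a linear-aggregation GNN can solve state-augmented power control. Near-optimality and a size-independent width are compatible exactly when $\alpha\beta>1$. Otherwise, the fading of remote links hides the fading of the links that determine the rates. The precise logarithmic factors, and the case of time-correlated fading, remain open.

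## Appendix A: Proof of Theorem 1

The constants $c,C>0$ may depend on the model constants and on parameters already fixed, but not on $m$, the network, or the policy. A disk of radius $s$ contains $O((1+s)^2)$ users, so

$$
\sum_u\ell_{uv}\le C,\qquad\sum_{u:\,d_{uv}\ge r}\ell_{uv}\le Cr^{2-\alpha}.\tag{6}
$$

We also use that $0\le f_v\le g_{vv}$, and that adding $\Delta\ge0$ to the interference lowers a rate by at most $\Delta$.

Fix $r\ge1$ and let $\mathcal N(v)=\{u:d_{uv}\le r\}$. These sets have bounded size. Call $(u,v)$ *far* if $d_{uv}>r$. Throughout this appendix, $m$ is large.

**Proposition 1.** Assume the hypotheses of Theorem 1. For each $v$, let $F_v(\mathbf G,\mathbf p)\in[-1,1]$ depend on $\mathbf G$ only through $(g_{uv})_{u\in\mathcal N(v)}$ and, in the direct-aware case, the direct gains. Then, uniformly in these functions,

$$
\sum_v\Big(\mathbb EF_v\big(\mathbf G,\mathbf p(\mathbf G)\big)-\mathbb EF_v\big(\mathbf G',\mathbf p(\mathbf G)\big)\Big)=o(m).
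$$

We extract Gaussian noise from most far entries. We then show that this noise hides the near entries at most receivers, simultaneously for all low-dimensional spaces of queries.

### A. Extracting Gaussian Noise

Up to a deterministic additive term, $w_{uv}=\ell_{uv}^\beta Z_{uv}$, where $Z_{uv}=E_{uv}^\beta$, or $Z_{uv}=\log E_{uv}$ if $\beta=0$. Since $\beta<1/2$, the density $\psi$ of $Z_{uv}$ is continuous, bounded and unimodal. Translation by $t$ therefore changes its law by $O(|t|)$ in total variation. Adding independent $N(0,m^{-6})$ variables to all far $Z_{uv}$ changes the law of the matrix by $O(1/m)$. We make this change, extending the policy arbitrarily to all real weight matrices.

Let $\rho=1/400$. Choose a compact interval $I$ of probability at least $1-\rho/2$ on which $\psi>0$. Choose $a_0\in(0,1]$ such that

$$
\psi(z)\le(1+\rho/2)\,\psi(z+t)\qquad\text{for }z\in I,\ |t|\le a_0.
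$$

For every probability law $\nu$ on $[-a_0,a_0]$, the function $((\psi1_I)*\nu)/(1+\rho/2)$ is at most $\psi$ and has mass at least $1-\rho$. We may thus write

$$
Z_{uv}=Z^\circ_{uv}+\chi_{uv}\zeta_{uv},\qquad\chi_{uv}\in\{0,1\},\quad\Pr[\chi_{uv}=0]\le\rho,
$$

independently over far pairs, with $\zeta_{uv}\sim\nu$ independent of $(Z^\circ_{uv},\chi_{uv})$.

Put $D_{uv}=\max\{\log d_{uv},\sqrt{\log m}\}$. Take $\nu$ to be $N(0,a_0^2/(8D_{uv}))$ conditioned on $[-a_0,a_0]$. The conditioning removes probability at most

$$
2e^{-4D_{uv}}\le2d_{uv}^{-3}e^{-\sqrt{\log m}},
$$

and these numbers sum to $o(m)$. Hence, given $(Z^\circ,\chi)$, the probability of any event is at most $e^{o(m)}$ times its probability when the $\zeta_{uv}$ are unconditioned Gaussians. We call the latter the *Gaussian model*. In it, given $(Z^\circ,\chi)$, the far weights are independent Gaussians with variances

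$$
s_{uv}^2\ge c\,d_{uv}^{-2\alpha\beta}D_{uv}^{-1}(\chi_{uv}+m^{-6}).\tag{7}
$$

### B. Masking the Near Entries

Let $\mathcal O$ be the set of far pairs with $\chi_{uv}=0$, and let $\gamma=\log^{-4}m$. The first lemma prevents queries from concentrating on $\mathcal O$.

**Lemma 1.** Fix a set $Q$ of $n\ge\log^6m$ users. With probability at least $1-e^{-n/2}$, the following holds. For every family of Euclidean vectors $(\mathbf a_u)_{u\in Q}$ with $\|\mathbf a_u\|^2\le\gamma$ and $\sum_u\mathbf a_u\mathbf a_u^T\preceq\mathbf I$, at most $Cn/\log m$ users $v\in Q$ satisfy

$$
\Big\|\sum_{u\in Q:\,(u,v)\in\mathcal O}\mathbf a_u\mathbf a_u^T\Big\|>\frac14.\tag{8}
$$

*Proof.* Consider matrices $M_{uv}=\langle\mathbf a_u,\mathbf y_v\rangle$ on $Q\times Q$ with $\|\mathbf y_v\|\le1$. Let $t_j=2^{-j}\sqrt\gamma$ for $1\le j\le\lceil\log_2m\rceil$.

By the Johnson–Lindenstrauss lemma [14], any $2n$ vectors in a unit ball can be mapped to dimension $O(\delta^{-2}\log n)$ while changing all inner products and squared norms by at most $\delta$. Apply this to the vectors $\mathbf a_u/\sqrt\gamma$ and $\mathbf y_v$, with $\delta=2^{-j}/8$. Round the images to a fixed $2^{-j}/32$-net of the ball of radius 2. This approximates $M$ entrywise within $t_j/4$ by a matrix from a fixed list of size $\exp(Cn4^j\log^2m)$.

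Threshold the absolute entries of these matrices at $3t_j/4$. We obtain a deterministic family $\mathcal F_j$ of subsets of $Q\times Q$, with $\log|\mathcal F_j|\le Cn4^j\log^2m$, such that every $M$ has some $S\in\mathcal F_j$ with

$$
\{|M_{uv}|>t_j\}\subseteq S\subseteq\{|M_{uv}|>t_j/2\}.
$$

For fixed $S$, we have $\mathbb Ee^{|S\cap\mathcal O|}\le e^{2\rho|S|}$. By Markov's inequality and a union bound, with probability at least $1-e^{-n/2}$,

$$
|S\cap\mathcal O|\le2\rho|S|+\log|\mathcal F_j|+n\qquad\text{for all }j\text{ and }S\in\mathcal F_j.
$$

On this event, group the entries of $M$ according to $t_j<|M_{uv}|\le2t_j$. The remaining entries have squares summing to at most $\gamma$. Since $\sum_jt_j^21\{t_j<2|x|\}\le16x^2/3$, we get

$$
\begin{aligned}
\sum_{(u,v)\in\mathcal O}M_{uv}^2&\le\gamma+\sum_j4t_j^2\Big(2\rho\,\#\{|M_{uv}|>t_j/2\}+Cn4^j\log^2m\Big)\\
&\le\frac18\sum_{u,v}M_{uv}^2+\frac{Cn}{\log m}.
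\end{aligned}
$$

Suppose $n'$ users satisfy (8). Take $\mathbf y_v$ to be a top unit eigenvector for each of them, and zero for the others. The left side is at least $n'/4$, while $\sum_{u,v}M_{uv}^2\le n'$. Hence $n'\le Cn/\log m$. ∎

**Lemma 2.** Assume the event of Lemma 1, and let $1\le\kappa\le\log m$. For every subspace $\mathcal X\subseteq\mathbb R^m$ of dimension at most $q\le n/\log^6m$, all but $Cn/\kappa$ users $v\in Q$ satisfy

$$
\sum_{u\in Q\cap\mathcal N(v)}x_u^2\le\frac{2\kappa q}{n}\sum_{u\in Q\setminus\mathcal N(v)}(\chi_{uv}+m^{-6})x_u^2\qquad\forall\mathbf x\in\mathcal X.\tag{9}
$$

*Proof.* Restrict $\mathcal X$ to the coordinates in $Q$; we may assume the restriction is nonzero. For positive weights $\omega_u$, define

$$
\|\mathbf x\|_\omega^2=\sum_u\omega_ux_u^2,\qquad\pi_u=\max_{\mathbf x\in\mathcal X\setminus\{0\}}\frac{\omega_ux_u^2}{\|\mathbf x\|_\omega^2}.
$$

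The leverage scores $\pi_u$ sum to $\dim\mathcal X\le q$.

Start with all $\omega_u=1$. While some $u$ has $\omega_u=1$ and $\pi_u>\gamma$, set $\omega_u=m^{-6}$ and recompute the scores. Each step multiplies the determinant of the quadratic form on $\mathcal X$ by $1-(1-m^{-6})\pi_u\le e^{-\gamma/2}$. The determinant never falls below $m^{-6q}$ times its initial value. The set $J$ of changed coordinates therefore satisfies

$$
|J|\le12q\log^5m\le12n/\log m.
$$

Take an orthonormal basis of $\mathcal X$ for the final norm. For $u\notin J$, let $\mathbf a_u$ list the $u$th coordinates of the basis vectors, so that $\|\mathbf a_u\|^2=\pi_u\le\gamma$. Put $\mathbf a_u=0$ for $u\in J$. Lemma 1 applies to this family. Discard $v$ if (8) holds, if $\mathcal N(v)$ meets $J$, or if $\sum_{u\in Q\cap\mathcal N(v)}\pi_u>\kappa q/n$. This discards at most $Cn/\kappa$ users.

Take any other $v$ and any $\mathbf x\in\mathcal X$ with $\|\mathbf x\|_\omega=1$. The left side of (9) is at most $\kappa q/n\le1/4$. The coordinates $u\notin J$ with $(u,v)\in\mathcal O$ contribute at most $1/4$ to $\|\mathbf x\|_\omega^2$. The remaining coordinates contribute at least $1/2$, and each is far and has $\omega_u\le\chi_{uv}+m^{-6}$. This proves (9). ∎

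Write $\|\mathbf x\|_v^2=\sum_{u\notin\mathcal N(v)}s_{uv}^2x_u^2$.

**Lemma 3.** There is a sequence $\delta_m\to0$ such that, with probability $1-o(1)$ over $\chi$, the following holds. For every subspace $\mathcal X$ of dimension at most $q_m$, all but $\delta_mm$ users $v$ satisfy

$$
\sum_{u\in\mathcal N(v)}x_u^2\le\delta_m^2\|\mathbf x\|_v^2\qquad\forall\mathbf x\in\mathcal X.\tag{10}
$$

*Proof.* If $\alpha\beta<1$, apply Lemma 2 to all users, with $\kappa=\log m$. By (7), $s_{uv}^2\ge c\,m^{-\alpha\beta}(\chi_{uv}+m^{-6})/\log m$. The right side of (9) is then at most $C\|\mathbf x\|_v^2/\log^4m$, and we may take $\delta_m=C/\log m$.

If $\alpha\beta=1$, take $\kappa=(\log\log m)^{1/8}$. For each integer $j\in[\sqrt{\log m},\frac12\log_2m]$, divide the plane into squares of side $2^j$. At most $Cm/\kappa$ users lie within distance $r$ of a grid line or in a square with fewer than $4^j/\kappa$ users. By a union bound, the event of Lemma 1 holds with probability $1-o(1)$ in all squares with at least $4^j/\kappa$ users, at all scales. Thus, at each scale, all but $Cm/\kappa$ users satisfy

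$$
\sum_{u\in\mathcal N(v)}x_u^2\le2\kappa^2q_m4^{-j}\sum_{u:\ r<d_{uv}\le2^{j+1}}(\chi_{uv}+m^{-6})x_u^2\qquad\forall\mathbf x\in\mathcal X.\tag{11}
$$

Give scale $j$ the weight $1/j$. The total weight is at least $c\log\log m$. By Markov's inequality, all but $Cm/\kappa$ users satisfy (11) on scales carrying at least half of this weight. Sum (11) with these weights, and use

$$
\sum_{j\ge\sqrt{\log m}:\ 2^{j+1}\ge d_{uv}}\frac{4^{-j}}j\le\frac{C}{d_{uv}^2D_{uv}}.
$$

By (7), these users satisfy $\sum_{u\in\mathcal N(v)}x_u^2\le C\kappa^2q_m\|\mathbf x\|_v^2/\log\log m=C\kappa^{-2}\|\mathbf x\|_v^2$. We may take $\delta_m=C/\kappa$. ∎

### C. Proof of Proposition 1

Condition on the policy's free information and on $(Z^\circ,\chi)$, with $\chi$ in the event of Lemma 3. In the direct-aware case, condition also on the direct gains. Let $\boldsymbol\theta_v$ be the vector of the remaining random weights $w_{uv}$, $u\in\mathcal N(v)$, extended by zeros. These vectors are independent, and $\|\boldsymbol\theta\|^2=\sum_v\|\boldsymbol\theta_v\|^2$ has mean at most $Cm$.

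Let $\bar F_v(\mathbf p)$ be the average of $F_v(\boldsymbol\theta_v,\mathbf p)$ over $\boldsymbol\theta_v$ at fixed $\mathbf p$. For fixed $\epsilon>0$, consider the event

$$
\mathcal E=\Big\{\sum_v\big(F_v(\boldsymbol\theta_v,\mathbf p)-\bar F_v(\mathbf p)\big)>\epsilon m\Big\},
$$

where $\mathbf p$ is the output. We first replace the $b$ bits by a fixed string and work in the Gaussian model, whose law we denote by $\mathbb P$.

After known terms are subtracted, the answer $y_v^t$ at receiver $v$ is $\langle\boldsymbol\theta_v,\mathbf x^t\rangle$ plus a centered Gaussian linear functional of $\mathbf x^t$. Its covariance is the semi-inner product of $\|\cdot\|_v$, and the functionals are independent across receivers. Decompose

$$
\mathbf x^t=\sum_{s<t}c_{v,s}^t\mathbf x^s+\mathbf e_v^t,
$$

with $\mathbf e_v^t$ orthogonal to the earlier queries in that semi-inner product. Each query is determined by earlier answers. Successive Gaussian conditioning therefore shows that, given $\boldsymbol\theta$ and those answers, the new answers are independent over $v$, with

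$$
y_v^t\sim N\Big(\sum_{s<t}c_{v,s}^ty_v^s+\langle\boldsymbol\theta_v,\mathbf e_v^t\rangle,\ \|\mathbf e_v^t\|_v^2\Big).\tag{12}
$$

Call $v$ *masked* at step $t$ if (10) holds on the span of $\mathbf x^1,\dots,\mathbf x^t$. An unmasked user stays unmasked, and at most $\delta_mm$ users ever become unmasked. Define a second law $\widetilde{\mathbb P}$ by the same prior on $\boldsymbol\theta$ and the same rule (12), but omit $\langle\boldsymbol\theta_v,\mathbf e_v^t\rangle$ whenever $v$ is masked at step $t$.

Under $\widetilde{\mathbb P}$, we can postpone drawing $\boldsymbol\theta_v$ until $v$ becomes unmasked. For users that remain masked, it can be drawn after $\mathbf p$ is chosen. The other users contribute at most $2\delta_mm\le\epsilon m/2$ to the sum in $\mathcal E$. Hoeffding's inequality gives

$$
\widetilde{\mathbb P}(\mathcal E)\le e^{-\epsilon^2m/8}.
$$

While $v$ is masked, $|\langle\boldsymbol\theta_v,\mathbf x\rangle|\le\delta_m\|\boldsymbol\theta_v\|\|\mathbf x\|_v$ on the span of the queries. The residuals $\mathbf e_v^t$ are orthogonal, so Bessel's inequality gives

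$$
\sum_{(v,t)\ \mathrm{masked}}\frac{\langle\boldsymbol\theta_v,\mathbf e_v^t\rangle^2}{\|\mathbf e_v^t\|_v^2}\le\delta_m^2\|\boldsymbol\theta\|^2.\tag{13}
$$

A term with zero denominator has zero numerator and is omitted.

Given $\boldsymbol\theta$, the likelihood ratio $d\mathbb P/d\widetilde{\mathbb P}$ has the form $\prod_i\exp(a_iN_i-a_i^2/2)$. Here the $N_i$ are successive standard Gaussian innovations under $\widetilde{\mathbb P}$, the $a_i$ are predictable, and $\sum_ia_i^2$ is the left side of (13). Since $\prod_i\exp(2a_iN_i-2a_i^2)$ has mean one, the ratio has second moment at most $\exp(\delta_m^2\|\boldsymbol\theta\|^2)$. By Cauchy–Schwarz,

$$
\mathbb P\big(\mathcal E,\ \|\boldsymbol\theta\|^2\le m/\delta_m\big)\le\exp\big(-\epsilon^2m/16+\delta_mm/2\big).
$$

Returning from the Gaussian model multiplies this bound by $e^{o(m)}$. A union bound over the strings multiplies it by $2^b=e^{o(m)}$, so it still tends to zero. We then add the probability $O(\delta_m)$ that $\|\boldsymbol\theta\|^2>m/\delta_m$, the failure probability in Lemma 3, and the total variation error $O(1/m)$. Thus $\Pr(\mathcal E)\to0$ for the actual policy and channel.

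The same holds for $-F_v$. Since $\epsilon$ is arbitrary and the sum is bounded by $2m$ in absolute value, its expectation is $o(m)$. ∎

### D. Completion of the Proof

Let $f_v^r$ be the rate computed with interferers in $\mathcal N(v)$ only, and then capped at $r$. By (6),

$$
\mathbb E\sup_{\mathbf p}|f_v-f_v^r|\le Cr^{2-\alpha}+\mathbb E(g_{vv}-r)_+,
$$

with $C$ independent of $r$. This tends to zero uniformly as $r\to\infty$. Apply Proposition 1 to $F_v=\pm f_v^r/r$, choosing each sign to make the corresponding difference of expectations nonnegative. The pairs $(\mathbf G',\mathbf p(\mathbf G))$ and $(\mathbf G,\mathbf p(\mathbf G'))$ have the same law. Letting $m\to\infty$ and then $r\to\infty$ proves the theorem. ∎

**Remark 3.** Several tools above are borrowed. Random projection as a way to count margin patterns is familiar from [15], and reweighting to reduce leverage scores appears in [16]. Likelihood-ratio bounds for adaptive Gaussian queries appear in [17]. Lemma 1 is related in spirit to minrank bounds for random graphs [18], but it controls the energy of a matrix on a random pattern rather than its exact support.

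## Appendix B: Proof of Theorem 2

**Lemma 4.** Fix $K_0$. There is $c>0$ such that, for large $m$, all weights $\lambda_v\ge1$ with $\sum_v\lambda_v\le K_0m$, and every direct-aware $(q,b)$-policy as in Theorem 1,

$$
\mathbb E\max_{\mathbf p'}\sum_v\lambda_vf_v(\mathbf G,\mathbf p')-\mathbb E\sum_v\lambda_vf_v(\mathbf G,\mathbf p(\mathbf G))\ge cm.
$$

*Proof.* Divide the deployment area into at most $m/2$ squares of bounded side, and pair users within each square. This gives at least $m/4$ disjoint pairs $(i,j)$ with $d_{ij}\le r$, for a constant $r$. For each pair, let

$$
Y=\lambda_i+\lambda_j+\sum\lambda_vg_{uv},
$$

where the sum runs over $u\ne v$ such that $\{u,v\}$ meets $\{i,j\}$, except $(u,v)=(j,i)$. By (6), the means of these variables sum to at most $Cm$. For a suitable constant $K$, at least $m/8$ pairs therefore have $\Pr[Y>K]\le1/4$. Keep only those pairs. Note that $Y$ is independent of $(g_{ii},g_{jj},g_{ji})$.

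Set $\delta=\frac12e^{-2K-1}$ and $S=(K+2)/\delta$. Choose $S'\ge S$ such that

$$
\log\Big(1+\frac{\delta S'}{K+1}\Big)\ge\log2+K\log(1+2S)+1.
$$

Define the events

$$
\begin{aligned}
\mathcal D&=\{g_{jj}\in[S,2S],\ g_{ii}\in[S',2S']\},&\mathcal A&=\{g_{ji}\le1\},\\
\mathcal R&=\{p_i\ge\delta,\ p_j\ge\delta\},&\mathcal B&=\{g_{ji}\ge2S'/\delta\}.
\end{aligned}
$$

The pair *errs* if $\mathcal D$ holds, $Y\le K$, and one of the following occurs.

- **$\mathcal A\cap\mathcal R^c$ holds.** Raise a power that is below $\delta$ to 1. Interference plus noise at that user's receiver is at most $K+2$, so its rate increases by at least $\log(1/(2\delta))=2K+1$. The weighted loss of the other users is at most $Y+\lambda_ig_{ji}\le2K$.
- **$\mathcal B\cap\mathcal R$ holds.** Turn user $j$ off. The rate of $i$ rises from at most $\log2$ to at least $\log(1+\delta S'/(K+1))$. The weighted loss of $j$ is at most $K\log(1+2S)$, and no other user loses.

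In both cases the weighted sum increases by at least 1, whatever the powers outside the pair. We can therefore correct the pairs one after another. The gap in the lemma is at least the expected number of pairs that err.

Let $\pi=\min\{\Pr\mathcal A,\Pr\mathcal B\}$, and define

$$
F_i=\pi\,1_{\mathcal D}\Big(\frac{1_{\mathcal A}1_{\mathcal R^c}}{\Pr\mathcal A}+\frac{1_{\mathcal B}1_{\mathcal R}}{\Pr\mathcal B}\Big)\in[0,1].
$$

Put $F_v=0$ for all other users. If the cross gains are redrawn after $\mathbf p$ is chosen, $F_i$ has mean $\pi\Pr\mathcal D$. Proposition 1 thus gives $\sum\mathbb EF_i=\sum\pi\Pr\mathcal D+o(m)$, where the sums are over pairs.

By independence, $\mathbb E[F_i1\{Y>K\}]\le\frac12\pi\Pr\mathcal D$. The indicator that the pair errs is at least $F_i1\{Y\le K\}$. The expected number of such pairs is therefore at least $\frac12\sum\pi\Pr\mathcal D-o(m)$. Assumption 1 and $d_{ij}\le r$ bound each $\pi\Pr\mathcal D$ below by a positive constant. ∎

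The first part of the theorem is Lemma 4 with $\lambda_v=1+\mu_v$.

For the second part, the mean-rate vectors of randomized policies form a bounded convex set. By Assumption 2 and convex duality, there is $\boldsymbol\mu^\star\ge0$ with

$$
P^\star=\mathbb E\max_{\mathbf p}\sum_v(1+\mu_v^\star)f_v(\mathbf G,\mathbf p)-f_{\min}\sum_v\mu_v^\star.
$$

Substituting the strictly feasible policy gives $\xi\sum_v\mu_v^\star\le P^\star\le C_0m$. Lemma 4 applies with $\lambda_v=1+\mu_v^\star$ at each time step, because the past is independent of the current fading. Hence

$$
\sum_v\mathbb Ef_v(\mathbf G_t,\mathbf p_t)+\sum_v\mu_v^\star\big(\mathbb Ef_v(\mathbf G_t,\mathbf p_t)-f_{\min}\big)\le P^\star-\epsilon_0m.
$$

Average over $t<T$. By (4) and Fatou's lemma, the averaged second sum has nonnegative lower limit. ∎

## Appendix C: Proof of Theorem 3

We use shifted partitions [11], random-sign estimation [12], and drift arguments of the kind developed in [13].

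Fix $\delta\in(0,\xi/2]$. Choose $r$ so that the second sum in (6) is at most $\delta/4$. Then choose an integer $R>4r$ and a number $\Lambda$ such that

$$
4rC_0/R\le\delta/4,\qquad2RC_0/\Lambda\le\delta/4.
$$

The clipping level $M$ is chosen in Part C and depends only on these constants and the model constants. Put $\nu_v=\min\{\mu_v,M\}$ and $\lambda_v=1+\nu_v$.

The seed specifies a uniformly shifted grid of square cells of side $R$. A user is *interior* if its distance from the grid lines is at least $r$, which has probability at least $1-4r/R$. All other users are silent. For an interior user $v$ in a cell $Q$, let $f_v^Q$ be its rate counting interference only from interior users of $Q$. Put $f_v^Q=0$ for the other users.

### A. Construction of the Policy

**Lemma 5.** There is a two-layer GNN of width at most $CV_m$ whose output $\hat{\mathbf p}$ satisfies, for every $\boldsymbol\mu$, shift, and cell $Q$,

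$$
\mathbb E\Big[\max_{\mathbf p}\sum_{v\in Q}\lambda_vf_v^Q(\mathbf G,\mathbf p)-\sum_{v\in Q}\lambda_vf_v^Q(\mathbf G,\hat{\mathbf p})\Big]\le\delta/4.
$$

*Proof.* Divide each cell into $n_0=4R^2$ squares of side $1/2$. Each contains at most one user, and its index is that user's *label*.

Suppose every user $u$ holds a number $c_u$ with $|c_u|\le B$. We first show how $v$ estimates $w_{uv}c_u$ for each label in its cell, with target zero for an empty label.

If $\beta=0$, assign a separate message coordinate to each label of each cell that can meet the deployment area. This uses $O(m)$ coordinates and gives the products exactly.

If $\beta>0$, let the seed provide independent uniform signs $\sigma_{Q,j}$ for all cells and $j=1,\dots,n$, independent of the $c_u$. A user $u$ with cell $Q(u)$ and label $a$ sends $\sigma_{Q(u),j}c_u$ in coordinate $(a,j)$, and zero in the coordinates of other labels. User $v$ multiplies the received coordinate $(a,j)$ by $\sigma_{Q(v),j}$ and averages over $j$. The sign products from other cells are orthonormal, so the mean-square error is at most

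$$
\frac{B^2}n\sum_u\mathbb Ew_{uv}^2\le\frac{CB^2}n\sum_u(1+d_{uv})^{-2\alpha\beta}\le\frac{CB^2V_m}n.\tag{14}
$$

In the first layer, interior users send $c_u=1$ and the others send zero. In the second layer, with fresh signs, each interior user sends $n_0+1$ numbers: its weight $\lambda_u$, and its first-layer estimates clipped to $[-B,B]$. The other users again send zero. A receiver regards a label as present if its first-layer estimate has magnitude at least $1/(2B)$. For those labels, it divides the second-layer estimates by the first-layer estimate.

Choose $B\ge1+M$ so that, with probability as close to one as desired, all weights within a given cell satisfy $1/B\le|w_{uv}|\le B$. By Assumption 1, $B$ does not depend on $m$ or the network. Now take $n$ to be a large constant multiple of $V_m$. By (14), with probability as close to one as desired, every interior user identifies the interior labels of its cell and recovers all their values $\lambda_u,w_{uv}$ to any prescribed accuracy.

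The users round these data to a common grid of mesh $\Delta$, whose uniform random shift is also part of the seed. If the accuracy is small enough relative to $\Delta$, they all obtain the rounding of the true data with probability as close to one as desired. Each applies the same measurable maximization rule to the rounded cell problem and outputs its own coordinate. Invalid data produce power zero.

The cell objective is uniformly continuous in the data and powers on the relevant compact range. On success, its loss thus tends to zero with $\Delta$. On failure, the loss is at most $(1+M)\sum_{v\in Q}g_{vv}$, which has bounded second moment. By Cauchy–Schwarz, choosing $B$, then $\Delta$, and then $n/V_m$ makes the expected loss at most $\delta/4$.

For $\beta>0$, the width is $n_0(n_0+2)n=O(V_m)$, and for $\beta=0$ it is $O(m)$. If $\alpha\beta>1$, none of the maps depends on $m$. ∎

Let $\bar f_v$ be the mean rate of this policy given $\boldsymbol\mu$, and let $f_v^\circ\le C_0$ be the mean rates of any policy in (2). We claim that, for nonnegative numbers $\vartheta_v$ with $\vartheta_u\le e^{d_{uv}/\Lambda}\vartheta_v$ for all $u,v$,

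$$
\sum_v\vartheta_v\lambda_v\bar f_v\ge\sum_v\vartheta_v\lambda_v(f_v^\circ-\delta).\tag{15}
$$

Fix the shift and a nonempty cell. Removing interferers can only raise the rates of the comparison policy. Multiplying Lemma 5 by $\min_{v\in Q}\vartheta_v$ therefore gives

$$
\sum_{v\in Q}\vartheta_v\lambda_v\mathbb Ef_v^Q(\mathbf G,\hat{\mathbf p})\ge\sum_{v\in Q}\vartheta_v\lambda_v\Big(e^{-2R/\Lambda}1\{v\text{ interior}\}f_v^\circ-\frac\delta4\Big).
$$

Interference from other cells costs each interior user at most $\delta/4$ in expectation. Summing over cells and averaging over the shift proves (15), by the choice of $R$ and $\Lambda$.

### B. Proof of Near-Optimality in (5)

Let $h(s)=\int_0^{s_+}\min\{t,M\}\,dt$, and write $h_v=h(\mu_{v,k})$. The derivative of $h$ is 1-Lipschitz, and $h(s_+)=h(s)$. Rates have bounded second moments, so the increment over one window satisfies

$$
\mathbb E[\Delta h_v\mid\boldsymbol\mu_k]\le\eta\nu_v(f_{\min}-\bar f_v)+C\eta^2,\tag{16}
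$$

where $C$ depends only on the model constants.

Mix any feasible policy with the policy of Assumption 2, using the latter with probability $\delta/\xi$. The mixture has $f_v^\circ-\delta\ge f_{\min}$. By (15) with $\vartheta_v=1$,

$$
\sum_v\nu_v(f_{\min}-\bar f_v)\le\sum_v\bar f_v-\sum_v(f_v^\circ-\delta).
$$

Sum (16) over users and windows, and use $h\ge0$ and $h(0)=0$. Taking the supremum over feasible policies shows that the left side of (5) is at least

$$
(1-\delta/\xi)P^\star-\delta m-C\eta m.
$$

Since $P^\star\le C_0m$, sufficiently small $\delta$ and $\eta_0\le1$ give (5).

### C. Proof of Feasibility in (4)

Because of the clipping, one starved user need not make the sum of the drifts in (16) negative. We therefore use a function that weights the drift toward the neighborhoods of such users:

$$
W(\boldsymbol\mu_k)=\sum_{u,v}e^{-d_{uv}/\Lambda}h_uh_v,\qquad\vartheta_v=\sum_ue^{-d_{uv}/\Lambda}h_u.
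$$

By the triangle inequality, these $\vartheta_v$ are admissible in (15). Comparing with the policy of Assumption 2 gives

$$
\sum_v\vartheta_v\lambda_v(f_{\min}-\bar f_v)\le-\frac\xi2\sum_v\vartheta_v\lambda_v.
$$

Combine this with (16), $\nu_v=\lambda_v-1$, $\bar f_v\le C_0$ and $\eta\le1$. We obtain

$$
\mathbb E\Big[\sum_v\vartheta_v\Delta h_v\ \Big|\ \boldsymbol\mu_k\Big]\le\eta\sum_v\vartheta_v\Big(C_1-\frac\xi2\nu_v\Big),\tag{17}
$$

where $C_1$ depends only on the model constants.

By the separation of the users, $\sum_v\vartheta_v\le C_\Lambda\sum_vh_v$, with $C_\Lambda$ depending only on $\Lambda$. Also, $\vartheta_v\ge h_v$, and $\nu_v=M$ whenever $h_v\ge M^2/2$. Hence

$$
\sum_v\vartheta_v\nu_v\ge M\sum_vh_v-mM^3/2.
$$

Choose $M=2C_1C_\Lambda/\xi$. The right side of (17) is then at most $\eta\xi mM^3/4$, whatever the value of $\boldsymbol\mu_k$.

The increment of $W$ is $2\sum_v\vartheta_v\Delta h_v+\sum_{u,v}e^{-d_{uv}/\Lambda}\Delta h_u\Delta h_v$. Since $h$ is $M$-Lipschitz, the mean of the second sum is bounded uniformly in $k$. For fixed $m$, it follows that $\mathbb EW(\boldsymbol\mu_k)=O(k)$. As $W\ge h_v^2$ and $h(s)\ge Ms-M^2/2$, we get $\mathbb E\mu_{v,k}^2=O(k)$.

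The Borel–Cantelli lemma now gives $\mu_{v,n^2}/n^2\to0$ almost surely. A dual variable increases by at most $\eta f_{\min}$ per window, so $\mu_{v,k}/k\to0$ almost surely. Finally, (3) implies

$$
\frac1{kT_0}\sum_{t<kT_0}f_v(\mathbf G_t,\mathbf p_t)\ge f_{\min}-\frac{\mu_{v,k}}{\eta k}.
$$

Since rates are nonnegative, this proves (4). ∎
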